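# THE CRITICAL MODIFIED BIC PENALTY FOR GLOBAL SICA ESTIMATORS IN COX REGRESSION WITH CORRELATED AND UNEQUALLY SCALED COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how large the coefficient $k_n$ of the modified BIC must be for tuning SICA-penalized Cox regression with $d\to\infty$ covariates, $s$ of them relevant. We consider global maximizers, bounded covariates, an information matrix with eigenvalues bounded away from zero and infinity, and signals strong enough to be almost unshrunk. For a general class of concave penalties, the number of false variables and their likelihood gain are governed by a variational problem involving only the diagonal of the efficient information. For SICA this gives an explicit critical value of $k_n$, sharp up to $o(\log d)$ when $(d^2+s^3)\log d=o(n)$. A version with a limit on the model size covers larger $d$. With unequal scales the transition can be discontinuous, and adding irrelevant covariates can restore consistency.

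**Keywords:** Cox models; modified BIC; concave penalty; SICA penalty; phase transition

**2010 MR Subject Classification:** 62N01; 62N02

## 1 Introduction

In the Cox model [3], a failure time $T$ with covariates $\mathbf z\in\mathbb R^d$ has hazard
$$h(t|\mathbf z)=h_0(t)\exp(\beta_0^T\mathbf z),\tag{1.1}$$
where $h_0$ is unknown and $\beta_0$ has $s$ nonzero entries, the smallest of magnitude $\rho$. We observe i.i.d. triples $(\tilde T_i,\delta_i,\mathbf z_i)$, $i\le n$. Here $\tilde T_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$, and the censoring time $C_i$ is independent of $T_i$ given $\mathbf z_i$. For a penalty $p$, one maximizes
$$Q_n(\beta)=l_n(\beta)-n\sum_{j=1}^dp(|\beta_j|),\tag{1.2}$$
where, with $Y_i(t)=I(\tilde T_i\ge t)$,
$$l_n(\beta)=\sum_{i=1}^n\delta_i\Big\{\beta^T\mathbf z_i-\log\sum_{j=1}^nY_j(\tilde T_i)e^{\beta^T\mathbf z_j}\Big\}.\tag{1.3}$$
The SICA penalty $p(x)=\lambda(1+\tau)x/(x+\tau)$ of Lv and Fan [9] gives the SICA-penalized log partial likelihood (SPPL) estimator of [11].

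The tuning parameters are often chosen by a criterion that charges $k_n$ for each selected variable. Consistency of such criteria was proved by Fan and Tang [5] for generalized linear models, and by Luo et al. [8] and Ni and Cai [10] for Cox models. These results give sufficient conditions on $k_n$. The usual argument, as in [5], bounds the likelihood of an overfitted estimator by that of its unpenalized refit. It therefore ignores shrinkage, and its benchmark is the value $2\log d$ of Foster and George [6].

Shi et al. [12, Theorem 3] gave the condition
$$k_n/d\to\infty,\qquad n\rho^2/(dk_n)\to\infty\tag{1.4}$$
for consistency of their modified BIC (MBIC) for SPPL. In this paper we replace the first requirement by a critical value $k_n^*\le2\log d$ and weaken the second. We work with global maximizers under conditions (A1)–(A5) below, which ask for bounded covariates, a well-conditioned information matrix, sparsity and nearly unshrunk signals. If $(d^2+s^3)\log d=o(n)$, then MBIC is consistent for $k_n\ge k_n^*+\epsilon\log d$ and overfits with probability tending to one for $k_n\le k_n^*-\epsilon\log d$. Larger $d$ is treated under a limit on the model size.

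If all irrelevant covariates have efficient information $\sigma^2$ and a single $\tau$ is used, then
$$k_n^*=\{2\log(d-s)-n\sigma^2\tau^2/4\}_+,\tag{1.5}$$
whatever the correlations. With unequal scales, $k_n^*$ can be determined far along the path, after polynomially many false variables have entered. Both facts follow from a limit law for general concave penalties. We are not aware of a published result of this kind.

The paper proceeds as follows. Section 2 describes the selector and gives the theorems and their proofs. Section 3 computes the critical value in two designs. Section 4 discusses other penalties and the limits of the results.

## 2 The Critical MBIC Penalty for SPPL

### 2.1 Methodology

Let $\mathcal P=\mathcal P_n$ be a deterministic family of nonzero, nondecreasing, concave functions on $[0,\infty)$ with $p(0)=0$. Fix an integer $D=D_n$ with $1\le s<D\le d$. Let $\hat\beta_p$ denote any global maximizer of (1.2) over $\{\|\beta\|_0\le3D\}$, and call it *admissible* if $\|\hat\beta_p\|_0\le D$. For $D=d$ both restrictions are void, as in [12]. For $k_n\ge0$, put
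$$\mathrm{MBIC}(\beta)=-2l_n(\beta)+k_n\|\beta\|_0.\tag{2.1}$$
An admissible estimator is *selected* if its MBIC is within $1$ of the infimum over all admissible estimators.

Let $S_r(t)=n^{-1}\sum_iY_i(t)\mathbf z_i^{\otimes r}e^{\beta_0^T\mathbf z_i}$ for $r=0,1,2$, and set
$$\bar{\mathbf z}_0=\mathrm ES_1/\mathrm ES_0,\qquad\Sigma=\mathrm ES_2/\mathrm ES_0-\bar{\mathbf z}_0^{\otimes2},\qquad\Gamma=\mathrm E\{\delta_1\Sigma(\tilde T_1)\}.$$
Write $\mathcal A$ for the support of $\beta_0$, $\mathcal N$ for its complement, $q=d-s$ and $L=\log d$. The efficient information of the irrelevant covariates is
$$J=\Gamma_{\mathcal{NN}}-\Gamma_{\mathcal{NA}}\Gamma_{\mathcal{AA}}^{-1}\Gamma_{\mathcal{AN}},\qquad\sigma_j^2=J_{jj}.$$
We label the covariates so that $\mathcal N=\{1,\dots,q\}$ and $\sigma_1\ge\dots\ge\sigma_q$.

For $p\in\mathcal P$, $j\in\mathcal N$ and $x>0$, define
$$\pi(x)=2np(x/\sqrt n),\quad\pi_j(x)=\pi(x/\sigma_j),\quad r_j(x)=\frac x2+\frac{\pi_j(x)}{2x},\quad r_j^*=\inf_{x>0}r_j(x).\tag{2.2}$$
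The number $r_j^*$ is the scalar threshold level used by Zhang and Zhang [15]. Put
$$\mathcal E_j(p)=\log j-\tfrac12r_j^{*2},\qquad\mathcal E(p)=\max_{j\in\mathcal N}\mathcal E_j(p).\tag{2.3}$$
For $\eta>0$, let $g_\eta^-(p)$ and $g_\eta^+(p)$ be the infimum and supremum of $\pi_j(x)$ over the set of near-maximizers
$$\mathcal M_\eta(p)=\{(j,x):\log j-\tfrac12r_j(x)^2\ge\mathcal E(p)-\eta L\}.$$
We shall see that $e^{\mathcal E(p)}$ describes the number of false variables, and $g_\eta^\pm(p)$ their average contribution to $2l_n$. The strength of a penalty is measured by $\mu(p)=\pi(\sqrt L)/L$.

### 2.2 Theoretical Results

We let $d\to\infty$ and assume the following, for a constant $K\ge1$.

(A1) For some $t_*$, $C_1\le t_*$, $P(\tilde T_1\ge t_*)\ge1/K$ and $\int_0^{t_*}h_0\le K$. Also $\|\mathbf z_1\|_\infty\le K$ and $|\beta_0^T\mathbf z_1|\le K$.

(A2) The eigenvalues of $\Gamma$, and hence those of $J$, lie in $[1/K,K]$.

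(A3) $(D^2+s^3)L=o(n)$.

(A4) $L+k_n=o(n\rho^2)$ and $k_n\sqrt{sD}=o(n\rho)$.

(A5) $\mu$ maps $\mathcal P$ onto $(0,\infty)$. For each fixed $\Lambda$, the right derivatives satisfy $\sup\{p'(\rho/4):\mu(p)\le\Lambda\}=o(\sqrt{L/(ns)})$.

If $k_n=O(L)$ and (A3) holds, then (A4) reduces to $n\rho^2/\log d\to\infty$.

Below, $c,C$ are positive constants depending only on $K$, $\|\cdot\|$ is the Euclidean norm, and "w.h.p." means with probability tending to one. Terms $o(\cdot)$ are deterministic and uniform over the vectors and penalties concerned.

Let $\tilde\beta$ maximize $l_n$ among vectors supported on $\mathcal A$. For any $\beta$, write
$$\Delta=\sqrt n(\beta-\tilde\beta),\quad b=\Delta_{\mathcal N},\quad m=\|b\|_0,\quad G(\beta)=2\{l_n(\beta)-l_n(\tilde\beta)\}.$$
Thus $m$ counts the false variables. With $\Pi_B(\beta)=2n\sum_{j\in B}p(|\beta_j|)$, the estimator $\hat\beta_p$ maximizes $G-\Pi_{\mathcal A}-\Pi_{\mathcal N}$. Put
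$$U=n^{-1/2}l_n'(\tilde\beta),\qquad H=-l_n''/n,\qquad\Phi(\Delta)=\min\{\|\Delta\|^2,\sqrt{n/D}\,\|\Delta\|\}.$$

Define $Vb\in\mathbb R^d$ by $(Vb)_{\mathcal N}=b$ and $(Vb)_{\mathcal A}=-\Gamma_{\mathcal{AA}}^{-1}\Gamma_{\mathcal{AN}}b$. Then $\|Vb\|\le K\|b\|$, and $\Delta^T\Gamma\Delta\ge b^TJb$ with equality at $\Delta=Vb$. Finally, let
$$M_i(t)=\delta_iI(\tilde T_i\le t)-\int_0^tY_ie^{\beta_0^T\mathbf z_i}h_0,\qquad\xi_i=\int_0^{t_*}(\mathbf z_i-\bar{\mathbf z}_0)\,dM_i,$$
and put $\Xi=n^{-1/2}\sum_i\xi_i$ and $W=V^T\Xi$. The $\xi_i$ are i.i.d. and centered, with covariance $\Gamma$ and $\|\xi_i\|_\infty\le C$. Hence $W$ has covariance $J$.

**Lemma 1** (Likelihood expansion) W.h.p., $\tilde\beta$ exists, $\min_{j\in\mathcal A}|\tilde\beta_j|\ge\rho/2$, $U_{\mathcal A}=0$, $\|U_{\mathcal N}-W\|_\infty=o(\sqrt L)$, and every $\beta$ with $\|\beta\|_0\le3D$ satisfies
$$G(\beta)\le2U^T\Delta-c\,\Phi(\Delta).\tag{2.4}$$
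Suppose also that $\max(m,1)\le\bar m\le3D$ and $\|\Delta\|^2=O(\bar mL)$. Then, between $\tilde\beta$ and $\beta$, the submatrix of $H-\Gamma$ on $\mathcal A\cup\operatorname{supp}\beta$ has operator norm $o(1)$, and
$$G(\beta)=2W^Tb-\Delta^T\Gamma\Delta+o(\bar mL).\tag{2.5}$$

**Proof** For each entry of $S_r$, symmetrization and Lévy's inequality give $\mathrm E\sup_t|S_r-\mathrm ES_r|\le C/\sqrt n$. By the bounded difference inequality, w.h.p. all these suprema are at most $C\sqrt{L/n}$. Since $\mathrm ES_0\ge c$ on $[0,t_*]$, a bound of the same order holds for $\bar{\mathbf z}-\bar{\mathbf z}_0$, where $\bar{\mathbf z}=S_1/S_0$, and for $S_2/S_0-\bar{\mathbf z}^{\otimes2}-\Sigma$. Hoeffding's inequality for $n^{-1}\sum_i\delta_i\Sigma(\tilde T_i)$ then bounds all entries of $H(\beta_0)-\Gamma$ by $C\sqrt{L/n}$.

Changing $\beta$ by $v$ multiplies each normalized risk set weight by a factor in $[e^{-\omega},e^\omega]$, where $\omega=2K\|v\|_1$. As in Huang et al. [7], this gives
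$$e^{-\omega}H(\beta)\preceq H(\beta+v)\preceq e^{\omega}H(\beta).\tag{2.6}$$
Hence, for $|B|\le4D$ and $\|\beta-\beta_0\|_1\le1$,
$$\|(H(\beta)-\Gamma)_{BB}\|_{\rm op}\le C\{|B|\sqrt{L/n}+\|\beta-\beta_0\|_1\}.\tag{2.7}$$
Suppose $\|\beta-\beta_0\|_1=o(1)$ and $\|v\|_0\le4D$. Taylor's formula, (2.6), (2.7) and $\int_0^1(1-t)e^{-t\omega}dt\ge c/(1+\omega)$ yield
$$2\{l_n(\beta+v/\sqrt n)-l_n(\beta)\}\le2n^{-1/2}l_n'(\beta)^Tv-c\,\Phi(v).\tag{2.8}$$

The score $Z=n^{-1/2}l_n'(\beta_0)=n^{-1/2}\sum_i\int(\mathbf z_i-\bar{\mathbf z})dM_i$ has $\mathrm EZ_j^2\le4K^2$. So (2.8) at $\beta_0$ shows that $\tilde\beta$ exists and that $\Delta_0=\sqrt n(\tilde\beta-\beta_0)$ has norm $O_p(\sqrt s)$. In particular $\|\tilde\beta-\beta_0\|_1=O_p(s/\sqrt n)$, and (2.8) at $\tilde\beta$ is (2.4).

Next, $\Xi-Z=n^{-1/2}\sum_i\int(\bar{\mathbf z}-\bar{\mathbf z}_0)dM_i$. Truncating the predictable integrand at $C\sqrt{L/n}$ changes nothing w.h.p. Each coordinate is then a martingale with jumps at most $a=C\sqrt L/n$ and predictable variation at most $a'=CL/n$. Such a martingale exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2a'+2ax)\}$ [14, Lemma 2.1]. Thus $\|\Xi-Z\|_\infty\le CL/\sqrt n$ w.h.p.

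Together with (2.7), this gives
$$v^TU=v^T\Xi-v^T\Gamma\Delta_0+O_p\big(L\sqrt{s/n}+s^{3/2}\sqrt{L/n}\big),$$
uniformly over $j$ and over $v$ supported on $\mathcal A\cup\{j\}$ with $\|v\|\le K$. The remainder is $o_p(\sqrt L)$. Taking $v$ to be a column of $V$ gives $U_j=W_j+o_p(\sqrt L)$. Taking $v$ to be a column of $\Gamma_{\mathcal{AA}}^{-1}$, and applying Bernstein's inequality to $v^T\Xi$, gives $\|\Delta_0\|_\infty=O_p(\sqrt L)=o_p(\sqrt n\rho)$. The last assertions follow from (2.7), (A3) and $\|b\|_1=O(\bar m\sqrt L)$. □

For $x,y\ge0$, define
$$\psi_y(x)=y^2-(y-x)_+^2,\qquad y_{j,m}=\{2\max(\log(j/m),0)\}^{1/2}.$$
The function $\psi_y$ is nondecreasing and $2y$-Lipschitz, and it equals $2yx-x^2$ on $[0,y]$.

The next lemma removes the correlations from the problem. Its proof uses weighted union bounds as in [1], the exact relaxation of the $L_0$ penalty by $\psi_y$ from [13], and Gaussian interpolation for a smoothed maximum as in [2].

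**Lemma 2** (Noise bounds) W.h.p., $\|W\|_\infty\le C\sqrt L$ and the following hold for all $1\le m\le3D$.

(i) Every $b\in\mathbb R^{\mathcal N}$ with $\|b\|_0\le m$ satisfies
$$2W^Tb-b^TJb\le\sum_j\psi_{y_{j,m}}(\sigma_j|b_j|)+o(mL).$$

(ii) For every $i\in\mathcal N$ and $0\le x\le y_{i,m}$, there is a $b$ with $\|b\|_0\le2m$, $\|b\|_\infty\le x/\sigma_i$ and
$$2W^Tb-b^TJb\ge2m\,\psi_{y_{i,m}}(x)-o(mL).$$

**Proof** It suffices to obtain errors $C\sqrt\eta\,mL$ for each small fixed $\eta>0$.

(i) For $|S|=m$, let $\chi_S^2=W_S^TJ_{SS}^{-1}W_S$. The unit sphere of the $J_{SS}$-norm has an $\eta$-net of size at most $(3/\eta)^m$, and $(1-\eta)\chi_S\le\max v^TW$ over this net. For $v$ in the net, $(Vv)^T\xi_i$ has variance one and is bounded by $C\sqrt D$. Define $x>0$ by
$$(1-\eta)x^2=\sum_{j\in S}y_{j,m}^2+4\eta mL.$$
Then $x\sqrt{D/n}=o(1)$, so Bernstein's inequality gives
$$P(v^TW>x)\le e^{-(1-\eta)x^2/2}\le d^{-2\eta m}\prod_{j\in S}(m/j).$$
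Since $\sum_j1/j\le1+L$ and $m^m\le e^mm!$, the sum over all nets, sets and sizes is at most $\sum_{m\ge1}\{3e(1+L)d^{-2\eta}/\eta\}^m\to0$. Thus w.h.p.
$$\chi_S^2\le\sum_{j\in S}y_{j,|S|}^2+C\eta|S|L\qquad(1\le|S|\le3D).\tag{2.9}$$
This includes the bound on $\|W\|_\infty$.

Consider $2W^Tb-b^TJb-\sum_j\psi_{y_{j,m}}(\sigma_j|b_j|)$. As a function of $b_j$, it is affine on $[0,y_{j,m}/\sigma_j]$ and on $[-y_{j,m}/\sigma_j,0]$. We may therefore move the nonzero coordinates one at a time, without lowering its value, until each is zero or satisfies $\sigma_j|b_j|\ge y_{j,m}$. If the resulting support $S$ is empty, the value is zero. Otherwise, by (2.9), it is at most
$$\chi_S^2-\sum_{j\in S}y_{j,m}^2\le2|S|\log(m/|S|)+C\eta mL\le m+C\eta mL.$$

(ii) Put $X_j=W_j/\sigma_j$. The covariance matrix $\bar J$ of $X$ has operator norm at most $K^2$. We first show that, for each fixed integer $a\ge1$ and uniformly over deterministic $B\subset\mathcal N$ with $|B|\ge d^{(a+1)\eta}$,
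$$P\Big(\max_{j\in B}X_j\ge\sqrt{2a\eta L}\Big)\to1.\tag{2.10}$$

Each row of $\bar J$ has at most $K^4L^2$ entries larger than $1/L$ in magnitude. By greedy selection, we may replace $B$ by a subset of size $\lceil d^{(a+1/2)\eta}\rceil$ whose pairwise correlations are at most $1/L$ in magnitude.

Let $F(x)=\vartheta^{-1}\log\sum_{j\in B}e^{\vartheta x_j}$. It is within $L/\vartheta$ of the maximum. The absolute values of its second and third partial derivatives sum to at most $2\vartheta$ and $6\vartheta^2$, respectively. Let $X^0$ be an independent standard normal vector. Apply Gaussian integration by parts to $X^0$, and a leave-one-out Taylor expansion to the $n$ summands of $X$, whose entries are at most $C\sqrt{s/n}$. This gives
$$\frac d{dt}\mathrm EF(\sqrt tX_B+\sqrt{1-t}X^0)=\tfrac12\mathrm E\operatorname{tr}\{(\bar J_{BB}-I)\nabla^2F\}+O(\vartheta^2s^{3/2}n^{-1/2}).$$
The first term is at most $\vartheta/L$ in magnitude. Let $\vartheta/\sqrt L\to\infty$ slowly, and put $y=\sqrt{2\log|B|}$. By (A3) and $\mathrm E\max X^0_j=y(1+o(1))$, we get $\mathrm E\max_BX_j\ge y-o(\sqrt L)$.

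On the other hand, $\mathrm Ee^{yX_j}\le e^{y^2(1+o(1))/2}$ because $sL=o(n)$. Jensen's inequality gives
$$\mathrm E(\max_BX_j-y)_+\le y^{-1}\log\Big(1+\sum_{j\in B}\mathrm Ee^{y(X_j-y)}\Big)=o(\sqrt L).$$
Hence $\mathrm E(y-\max_BX_j)_+=o(\sqrt L)$, and (2.10) follows from Markov's inequality.

Now take positive integers $a,a'$ with $d^{(a+a'+2)\eta}\le q$. The number of such pairs is bounded. The first $\lceil d^{(a+a'+2)\eta}\rceil$ indices contain $\lceil2d^{a'\eta}\rceil$ disjoint blocks of size $\lceil d^{(a+1)\eta}\rceil$. By (2.10) and Markov's inequality, w.h.p. at least half of the blocks contain an index with $X_j\ge\sqrt{2a\eta L}$.

Given $i$ and $m$, take $b=0$ if $\log(i/m)<6\eta L$. Otherwise choose $a'$ with $md^\eta\le d^{a'\eta}\le md^{2\eta}$, and the largest $a$ with $d^{(a+a'+2)\eta}\le i$. Then $a\eta L>\log(i/m)-5\eta L$. So there is a set $B\subset\{1,\dots,i\}$ with $|B|\ge md^\eta$ on which $X_j\ge y_{i,m}-\sqrt{10\eta L}$.

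The average of $\mathbf 1_S^T\bar J\mathbf 1_S$ over subsets $S\subset B$ of size $2m$ is at most $2m+4m^2K^2/(|B|-1)=2m(1+o(1))$. Choose an $S$ not exceeding the average, and set $b_j=xI(j\in S)/\sigma_j$. □

From now on we argue deterministically on the events of Lemmas 1 and 2. By (2.4), every $\beta$ with $\|\beta\|_0\le3D$ satisfies
$$G(\beta)\le C\sqrt{mL}\,\|\Delta\|-c\,\Phi(\Delta).\tag{2.11}$$
As $\sqrt{DL}=o(\sqrt{n/D})$ and $p$ is lower semicontinuous, every $\hat\beta_p$ exists. Whenever (2.5) applies, we also have
$$G(\beta)\le\sum_j\psi_{y_{j,\bar m}}(\sigma_j|b_j|)+o(\bar mL).\tag{2.12}$$

**Lemma 3** (Localization) There are constants $C_0\ge1$ and $\Lambda_0$, depending only on $K$, such that the following hold for $\|\beta\|_0\le3D$.

(i) If $G(\beta)\ge-o(1)\{\sqrt L\|\Delta\|+\Phi(\Delta)\}$, then
$$\|\Delta\|\le C_0\sqrt{mL}+o(\sqrt L).\tag{2.13}$$

(ii) If $\mu(p)\le\Lambda$ with $\Lambda$ fixed, then
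$$|\Pi_{\mathcal A}(\beta)-\Pi_{\mathcal A}(\tilde\beta)|\le o(1)\{\sqrt L\|\Delta\|+\Phi(\Delta)\},$$
and $\hat\beta_p$ satisfies (2.13).

(iii) If $\hat\beta_p$ satisfies (2.13) with $m\ge1$, then $\mu(p)\le\Lambda_0$.

(iv) If $\mu(p^*)=2\Lambda_0$, then $\hat\beta_{p^*}$ has support $\mathcal A$ and $G(\hat\beta_{p^*})=o(L)$.

**Proof** (i) By (2.11), $\frac c2\min\{\|\Delta\|,\sqrt{n/D}\}\le C\sqrt{mL}+o(\sqrt L)$. The right side is $o(\sqrt{n/D})$, so the minimum is $\|\Delta\|$.

(ii) By concavity and (A5), the indices $j\in\mathcal A$ with $|\beta_j|\ge\rho/4$ contribute at most $\pi'(\sqrt n\rho/4)\sqrt s\|\Delta\|=o(\sqrt L)\|\Delta\|$. Each other index has $|\Delta_j|\ge\sqrt n\rho/4$, and the relevant chord of $\pi$ has slope at most $\pi(\sqrt L)/\sqrt L\le\Lambda\sqrt L$. These indices contribute at most
$$\Lambda\sqrt L\min\{4\|\Delta\|^2/(\sqrt n\rho),\ \sqrt s\|\Delta\|\}=o(1)\Phi(\Delta).$$
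Since $Q_n(\hat\beta_p)\ge Q_n(\tilde\beta)$, part (i) applies to $\hat\beta_p$.

(iii) Put $\hat U=n^{-1/2}l_n'(\hat\beta_p)$ and $S=\operatorname{supp}b$. Setting one coordinate to zero cannot increase $Q_n$, and $H_{jj}\le K^2$ everywhere. Thus
$$\pi(|b_j|)\le2|\hat U_j||b_j|+K^2b_j^2\qquad(j\in S).\tag{2.14}$$
By Lemma 1, $\|\hat U_S\|\le\|U_S\|+C\|\Delta\|\le C\sqrt{mL}$. So some $j\in S$ has $\hat U_j^2+b_j^2\le CL$. For this $j$, we have $0<|b_j|\le C\sqrt L$ and $\pi(|b_j|)/|b_j|\le C\sqrt L$. As $\pi$ is nondecreasing and $\pi(x)/x$ is nonincreasing, $\pi(\sqrt L)\le\Lambda_0L$.

(iv) Parts (ii) and (iii) give $m=0$ and $\|\Delta\|=o(\sqrt L)$. Now use Lemma 1. □

We can now describe the false variables along the path.

**Theorem 1** (Law of the false variables) Assume (A1)–(A5), and fix $\Lambda,\eta>0$. W.h.p. the following hold for every $p\in\mathcal P$ with $\mu(p)\le\Lambda$ and every $\hat\beta_p$, provided that $m\le D$ or $\mathcal E(p)\le\log D$.

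(i) If $m=0$, then $\mathcal E(p)\le o(L)$.

(ii) If $m\ge1$, then
$$\log m=\mathcal E(p)+o(L),\qquad g_\eta^-(p)-o(L)\le\frac{G(\hat\beta_p)}m\le g_\eta^+(p)+o(L).\tag{2.15}$$

**Proof** Write $\bar m=\max(m,1)$, $y_j=y_{j,\bar m}$, $\psi_j=\psi_{y_j}$, $S=\operatorname{supp}b$ and $x_j=\sigma_j|b_j|$. Every vector used below has $\|\Delta\|^2=O(\bar mL)$. By Lemma 3(ii), its $\Pi_{\mathcal A}$ equals $\Pi_{\mathcal A}(\tilde\beta)+o(\bar mL)$.

*Step 1.* We show that
$$\mathcal E(p)\le\log\bar m+o(L),\qquad r_j^*\ge y_j-o(\sqrt L)\quad(j\in\mathcal N).\tag{2.16}$$
These two statements are equivalent, since $y_j^2\le2L$. If $m>D$, the first holds by hypothesis. So let $m\le D$, and put
$$f=\max_j\sup_{x\ge0}\{\psi_j(x)-\pi_j(x)\}\ge0.$$
The supremum may be restricted to $x\le y_j$.

For each such $(j,x)$, take $b'$ from Lemma 2(ii), applied with $\bar m$. The vector $\tilde\beta+Vb'/\sqrt n$ has at most $s+2\bar m\le3D$ nonzero entries, and its $\Pi_{\mathcal N}$ is at most $2\bar m\pi_j(x)$. Comparing $\hat\beta_p$ with these vectors by (2.5), and then using (2.12), we obtain
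$$2\bar mf-o(\bar mL)\le G(\hat\beta_p)-\Pi_{\mathcal N}(\hat\beta_p)\le\bar mf+o(\bar mL).$$
Hence $f=o(L)$.

Suppose $r=r_j(x)<y_j$, and put $x'=x+y_j-r$. Concavity gives $\pi_j(x')\le x'\pi_j(x)/x=x'(2r-x)$. Therefore
$$f\ge2y_jx'-x'^2-x'(2r-x)=x'(y_j-r)\ge(y_j-r)^2.$$
This proves (2.16), and with it (i).

*Step 2.* Let $m\ge1$. The identity $\pi_j(x)=2r_j(x)x-x^2$ and (2.16) give $\pi_j\ge\psi_j-o(L)$ on $[0,y_j]$. By monotonicity, this holds on $[0,\infty)$. Comparison with $\tilde\beta$, together with (2.12), gives
$$\sum_S\pi_j(x_j)-o(mL)\le G(\hat\beta_p)\le\sum_S\psi_j(x_j)+o(mL).$$
It follows that
$$G(\hat\beta_p)=\sum_S\psi_j(x_j)+o(mL),\qquad\sum_S|\pi_j(x_j)-\psi_j(x_j)|=o(mL).\tag{2.17}$$

Fix a small $\epsilon>0$ and put $\bar x_j=\min(x_j,y_j+\epsilon\sqrt L)$, so that $\psi_j(\bar x_j)=\psi_j(x_j)$. Since $\psi_j(x_j)-o(L)\le\pi_j(\bar x_j)\le\pi_j(x_j)$, all but $o(m)$ indices of $S$ satisfy
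$$|\pi_j(\bar x_j)-\psi_j(x_j)|\le\epsilon^2L.\tag{2.18}$$
For these indices, $\pi_j(\bar x_j)\le2y_j\bar x_j-\bar x_j^2+2\epsilon^2L$. If also $x_j>\epsilon\sqrt L$, we conclude that $r_j(\bar x_j)\le y_j+\epsilon\sqrt L$.

*Step 3.* Let $S_0=\{j\in S:x_j\le\epsilon\sqrt L\}$. On $S_0$ we have $\bar x_j=x_j$, and (2.14) gives $|\hat U_j|/\sigma_j\ge r_j(x_j)-C\epsilon\sqrt L$. Put $v_j=\epsilon\sqrt L\operatorname{sign}(\hat U_j)/\sigma_j$ on $S_0$, and $v_j=0$ elsewhere. Taylor's formula and Lemma 1 yield
$$G(\hat\beta_p+v/\sqrt n)\ge G(\hat\beta_p)+2\epsilon\sqrt L\sum_{S_0}r_j(x_j)-C\epsilon^2mL.$$
By (2.12), (2.17) and the Lipschitz property of $\psi_j$,
$$G(\hat\beta_p+v/\sqrt n)\le G(\hat\beta_p)+2\epsilon\sqrt L\sum_{S_0}y_j+o(mL).$$
Thus $\sum_{S_0}\{r_j(x_j)-y_j\}\le C\epsilon m\sqrt L$ for large $n$. Each term is at least $-o(\sqrt L)$ by (2.16). So at most $C\sqrt\epsilon\,m$ terms exceed $\sqrt{\epsilon L}$.

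*Step 4.* By Steps 2 and 3, all but $C\sqrt\epsilon\,m$ indices $j\in S$ satisfy (2.18), $r_j(\bar x_j)\le y_j+\sqrt{\epsilon L}$ and $j\ge\epsilon m$. For these indices $y_j^2/2\le\log(j/m)+\log(1/\epsilon)$, and therefore
$$\mathcal E(p)\ge\log j-\tfrac12r_j(\bar x_j)^2\ge\log m-C\sqrt\epsilon\,L.$$
As $\epsilon$ is arbitrary, this and (2.16) prove the first part of (2.15).

For small $\epsilon$, they also show that $(j,\bar x_j)\in\mathcal M_\eta(p)$. By (2.18), $\psi_j(x_j)$ is then within $\epsilon^2L$ of the interval $[g_\eta^-(p),g_\eta^+(p)]$. Every $\psi_j(x_j)$ lies in $[0,2L]$, so the remaining indices change the average by at most $C\sqrt\epsilon\,L$. The second part now follows from (2.17). □

**Theorem 2** (MBIC for concave penalties) Assume (A1)–(A5), fix $\eta>0$, and let $p^*$ be as in Lemma 3.

(i) Suppose $k_n\ge g_\eta^+(p)+\eta L$ for every $p\in\mathcal P$ with $-\eta L\le\mathcal E(p)\le\log D+\eta L$. Then w.h.p. $\hat\beta_{p^*}$ has support $\mathcal A$, and
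$$\mathrm{MBIC}(\hat\beta_p)>\mathrm{MBIC}(\hat\beta_{p^*})+1\tag{2.19}$$
for all admissible $\hat\beta_p$ whose support is not $\mathcal A$. In particular, every selected estimator has support $\mathcal A$.

(ii) Suppose $k_n\le g_\eta^-(p)-\eta L$ for some $p\in\mathcal P$ with $\eta L\le\mathcal E(p)\le\log(D-s)-\eta L$. Then w.h.p. every selected estimator has at least $e^{\mathcal E(p)-o(L)}$ false variables.

**Proof** We treat underfitting first and overfitting second.

*Underfitting.* Let $\beta$ be any vector with $\|\beta\|_0\le D$, support different from $\mathcal A$, and $\mathrm{MBIC}(\beta)\le\mathrm{MBIC}(\hat\beta_{p^*})+1$. If it misses $u$ relevant variables, then
$$\mathrm{MBIC}(\beta)-\mathrm{MBIC}(\tilde\beta)=k_n(m-u)-G(\beta).\tag{2.20}$$
Lemma 3(iv) therefore gives $G(\beta)\ge k_n(m-u)-o(L)$. Since $\|\Delta\|^2\ge un\rho^2/4$ and $u\le s$, condition (A4) gives
$$k_nu\le k_n\min\Big\{\frac{4\|\Delta\|^2}{n\rho^2},\frac{2\sqrt s\|\Delta\|}{\sqrt n\rho}\Big\}=o(1)\Phi(\Delta).$$

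If $\|\Delta\|\le\sqrt L$, then $u=0$, so $m\ge1$ and (2.13) holds. If $\|\Delta\|>\sqrt L$, then Lemma 3(i) gives (2.13), which forces $m\ge1$. In either case $\beta$ satisfies (2.13) and
$$m\ge1,\qquad k_nu=o(mL),\qquad G(\beta)\ge k_nm-o(mL).\tag{2.21}$$

*Overfitting.* For (i), suppose such a $\beta$ is an admissible $\hat\beta_p$. Then $\mu(p)\le\Lambda_0$ by Lemma 3(iii). Theorem 1 gives $-\eta L\le\mathcal E(p)\le\log D+\eta L$, and hence $G(\hat\beta_p)\le m\{k_n-\eta L+o(L)\}$. This contradicts (2.21).

For (ii), $\mathcal E(p)\ge0$ provides a pair $(j,x)$ with $r_j(x)^2\le3L$. Then $x\le C\sqrt L$ and $\pi_j(x)/x\le C\sqrt L$, so $\mu(p)\le C$ by concavity. By Theorem 1, $\hat\beta_p$ has $m_p=e^{\mathcal E(p)+o(L)}\le D-s$ false variables. It is thus admissible, and
$$\mathrm{MBIC}(\hat\beta_p)\le\mathrm{MBIC}(\tilde\beta)-\eta m_pL/2.$$
Among vectors with support $\mathcal A$, MBIC is minimized by $\tilde\beta$. A selected estimator therefore has a wrong support and satisfies (2.13) and (2.21). By (2.11) and (2.20), its number $m$ of false variables obeys $-CmL\le1-\eta m_pL/2$. Hence $m\ge c\eta m_p$. □

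**Remark 1** By (2.12) and (2.21), if $k_n\ge(2+\epsilon)\log d$, then (2.19) holds for every vector of size at most $D$ with a wrong support. This covers local maximizers and arbitrary tuning regions, as long as $\hat\beta_{p^*}$ is among the candidates.

Condition (1.4) implies this bound on $k_n$. It also implies (A4), because $\rho^2\le K\beta_0^T\Gamma\beta_0\le K^3$. The conclusion of [12, Theorem 3] is thus recovered under our regularity conditions, which take the place of those of [11].

We now turn to the main result. Let $\mathcal P$ consist of the SICA penalties with $\lambda>0$ and $\tau$ in a nonempty set $\mathcal T_n\subset(0,\bar\tau]$. Assume
$$\sqrt s\,\bar\tau\big(\bar\tau+\sqrt{L/n}\big)=o(\rho^2).\tag{2.22}$$
This implies (A5), since $p'(\rho/4)\le8\mu(p)\sqrt{L/n}\,\tau(\tau+\sqrt{L/n})/\rho^2$.

Put $w=\sqrt{2n\lambda(1+\tau)}$ and $\theta_j=\sqrt n\sigma_j\tau$. Then $\pi_j(x)=w^2x/(x+\theta_j)$, and minimizing $r_j$ gives the scalar thresholds of Zhang and Xin [16]:
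$$r_j^*=\begin{cases}w-\theta_j/2,&w\ge\theta_j,\\ w^2/(2\theta_j),&w<\theta_j.\end{cases}\tag{2.23}$$
Define $\gamma_j=w(w-\theta_j)_+=(r_j^{*2}-\theta_j^2/4)_+$. With $\sup\emptyset=0$, let
$$k_n^*(R)=\sup\{\gamma_j:\ \lambda>0,\ \tau\in\mathcal T_n,\ j\in\mathcal N,\ 0\le\mathcal E_j(p)=\mathcal E(p)\le\log R\},\tag{2.24}$$
and put $k_n^*=k_n^*(\infty)$.

**Theorem 3** (Critical MBIC penalty for SPPL) Assume (A1)–(A4) and (2.22), and fix $\epsilon\in(0,1)$.

(i) If $k_n\ge k_n^*(Dd^\epsilon)+\epsilon\log d$, then w.h.p. (2.19) holds and every selected estimator has support $\mathcal A$.

(ii) If $k_n\le k_n^*((D-s)d^{-\epsilon})-\epsilon\log d$, then w.h.p. every selected estimator has at least $d^{\eta}$ false variables, for some $\eta=\eta(\epsilon)>0$. More precisely, it has at least $d^\eta e^{\mathcal E(p)}$, for any $p$ that enters this supremum with $\gamma_j\ge k_n+\epsilon L/2$.

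(iii) If $D=d$, then (i) and (ii) both hold with the single critical value $k_n^*$.

**Proof** We need two facts about SICA. Throughout, $\eta$ is small in terms of $\epsilon$.

*Near-maximizers have gain close to $\gamma_j$.* Fix $(j,x)$ and drop the index $j$. Put $r=r(x)$, $v=x+\theta$ and $v_0=\max(w,\theta)$.

If $w\ge\theta$, then $r-r^*=(v-v_0)^2/(2v)$ and $v\le4r$. If $w<\theta$, then $v-v_0=x$ and $r-r^*=\frac x2(1-2r^*/v)$. The last expression is at least $x^2/(2v)$, and it is at least $x/4$ when $v>4r$. In all cases $|v-v_0|\le4(r^2-r^{*2})^{1/2}$. Hence
$$|\pi_j(x)-\gamma_j|=\frac{w^2}v\,\frac\theta{v_0}\,|v-v_0|\le8r(r^2-r^{*2})^{1/2}.$$
Suppose $\mathcal E(p)\ge-\eta L$ and $(j,x)\in\mathcal M_\eta(p)$. Then $r^2\le6L$ and $r^2-r^{*2}\le2\eta L$, so
$$\mathcal E_j(p)\ge\mathcal E(p)-\eta L,\qquad|\pi_j(x)-\gamma_j|\le28\sqrt\eta\,L.\tag{2.25}$$

*Lowering $\lambda$ breaks ties in favor of the larger gain.* Suppose $\mathcal E(p)\ge-\eta L$, $\mathcal E_j(p)\ge\mathcal E(p)-\eta L$ and $\gamma_j\ge\epsilon L/4$. Then $w\le2r_j^*\le5\sqrt L$ and $w-\theta_j\ge\epsilon\sqrt L/20$. Put $\alpha=3\sqrt{\eta L}$, so that $2\alpha\le w-\theta_j$. Let $p^\circ$ be the penalty with the same $\tau$ and with $w$ replaced by $w-\alpha$.

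By (2.23), the derivative of $r_i^{*2}/2$ in $w$ is $w-\theta_i/2$ for $\theta_i\le w$, and $w^3/(2\theta_i^2)$ otherwise. It decreases in $\theta_i$. On $[w-\alpha,w]$ it is at most $5\sqrt L$ for all $i$, and at least $\epsilon\sqrt L/80$ for $i=j$. Therefore
$$\mathcal E(p)+3\eta L\le\mathcal E(p^\circ)\le\mathcal E(p)+15\sqrt\eta\,L.\tag{2.26}$$

If $\theta_i\ge\theta_j+\alpha$, the derivative for $i$ is smaller than that for $j$ by at least $\alpha/2$ on this interval. Then
$$\mathcal E_i(p^\circ)-\mathcal E_j(p^\circ)\le\eta L-\alpha^2/2<-\eta L.$$
So every $i$ with $\mathcal E_i(p^\circ)\ge\mathcal E(p^\circ)-\eta L$ has $\theta_i<\theta_j+\alpha$, and thus
$$\gamma_i(p^\circ)\ge(w-\alpha)(w-\theta_j-2\alpha)\ge\gamma_j(p)-45\sqrt\eta\,L.\tag{2.27}$$

To prove (i), let $-\eta L\le\mathcal E(p)\le\log D+\eta L$ and $(j,x)\in\mathcal M_\eta(p)$. If $\gamma_j\ge\epsilon L/4$, then (2.26) gives $0\le\mathcal E(p^\circ)\le\log(Dd^\epsilon)$. Applying (2.27) to a maximizer of $\mathcal E_i(p^\circ)$ gives $\gamma_j\le k_n^*(Dd^\epsilon)+45\sqrt\eta\,L$. Whether or not $\gamma_j\ge\epsilon L/4$, (2.25) now yields $g_\eta^+(p)\le k_n^*(Dd^\epsilon)+\epsilon L/2$. Theorem 2(i) applies.

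To prove (ii), take $(p,j)$ in the supremum with $\gamma_j\ge k_n+\epsilon L/2$. By (2.25)–(2.27), we have $g_\eta^-(p^\circ)\ge k_n+\eta L$ and
$$\mathcal E(p)+3\eta L\le\mathcal E(p^\circ)\le\log(D-s)-\eta L.$$
Apply Theorem 2(ii) to $p^\circ$.

For (iii), consistency follows from $k_n^*(Dd^\epsilon)\le k_n^*$. Every term in (2.24) satisfies $\gamma_j\le r_j^{*2}\le2\{\log q-\mathcal E(p)\}$. If $k_n\le k_n^*-\epsilon L$, then $k_n^*\ge\epsilon L$, and consequently $k_n^*=k_n^*(qd^{-\epsilon/4})$. Apply (ii) with $\epsilon/4$. □

## 3 Computation of the Critical Value

The value (2.24) depends on the design only through $\sigma_1,\dots,\sigma_q$. If the irrelevant covariates are independent of $(T,C,\mathbf z_{\mathcal A})$, then $J=P(\delta_1=1)\operatorname{Cov}(\mathbf z_{\mathcal N})$. Both designs below can therefore be realized with suitably scaled random signs.

### 3.1 Equal Scales

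Suppose $\sigma_j=\sigma$ for all $j$. The maximum in (2.3) is attained at $j=q$, and $\gamma_q$ is largest when $\mathcal E(p)=0$. With $\underline\tau=\inf\mathcal T_n$, we obtain for every $R\ge1$
$$k_n^*(R)=\{2\log(d-s)-n\sigma^2\underline\tau^2/4\}_+,$$
which gives (1.5).

For example, fix $s$, the nonzero coefficients and $\sigma$. Let $d=\lfloor n^a\rfloor$, $\tau^2=\kappa\log n/n$ and $D=\min(d,\lfloor n^{1/3}\rfloor)$, with $a,\kappa>0$. Under (A1) and (A2), the choice $k_n=2\log n$ used in [12] is consistent if $a<1+\kappa\sigma^2/8$ and inconsistent if $a>1+\kappa\sigma^2/8$. For the ordinary BIC the boundary is $a=1/2+\kappa\sigma^2/8$. By comparison, (1.4) with either choice requires $d=o(\log n)$.

### 3.2 Two Scales

Assume the conditions of Theorem 3, with $s$ fixed and $D=d$. Let $\sigma_j=4\sigma$ for $j\le\sqrt d$ and $\sigma_j=\sigma$ otherwise. Use the single $\tau$ given by $n\sigma^2\tau^2=L/2$, and write $w=\omega\sqrt{2L}$.

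For $\omega<1/2$ all $\gamma_j$ vanish, and for $\omega>2$ we have $\mathcal E(p)<0$. For $1/2\le\omega\le2$,
$$\mathcal E(p)/L=\max\Big\{\frac12-\frac{\omega^4}{16},\ 1-\Big(\omega-\frac14\Big)^2\Big\}+o(1).$$
The first term belongs to the small group, whose gain is $0$. The second belongs to the large group, whose gain is $2\omega(\omega-1/2)L$. The two terms cross only at $\omega=1$, where both equal $7/16$, and the second is larger for $\omega<1$. Hence
$$k_n^*=(1+o(1))\log d.$$

This has three consequences.

1. The first false variables on the path do not determine the critical value, since their average gain is $o(\log d)$.
2. The transition is discontinuous. W.h.p., MBIC selects no false variable for $k_n\ge(1+\epsilon)\log d$, and at least $d^{7/16}$ for $k_n\le(1-\epsilon)\log d$.
3. Without the small group, the critical value is $(15/8+o(1))\log d$ by Section 3.1. At $k_n=\frac32\log d$, adding these $\lfloor\sqrt d\rfloor$ irrelevant covariates turns an inconsistent selector into a consistent one.

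## 4 Concluding Remarks

Shi et al. [12] also suggested the penalties
$$p(x)=\frac{\lambda}{f(1)}f\Big(\frac x{x+\tau}\Big).\tag{4.1}$$
Suppose $f$ is fixed, concave and nondecreasing, with $f(0)=0$ and $f'(0)=1$. Then $f'\le1$ and $f(v)\ge f(1)v$ on $[0,1]$, so (2.22) again implies (A5). Theorems 1 and 2 therefore cover these penalties, including the SELO penalty of Dicker et al. [4]. For a general penalty, ties in the variational problem can leave a gap between the two parts of Theorem 2. Theorem 3 closes this gap for SICA.

The critical value is determined only up to $o(\log d)$, and (2.22) excludes a fixed $\tau$. The sharp statements concern global maximizers. For local maximizers, such as those sought by quasi-Newton methods, we prove only the sufficient condition in Remark 1.
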